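# Bandits with Preference Feedback: Optimal Regret at Every Utility Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with preference feedback, a learner maximizes an unknown utility by observing noisy pairwise comparisons. For utilities of norm at most $B$ in a reproducing kernel Hilbert space, existing guarantees depend on a constant $\kappa=e^{\Theta(B)}$ that measures saturation of the comparisons. It enters as a factor, as an additive term, or as a restriction on the horizon. We propose Sort-and-Race, whose guarantee does not involve $\kappa$. For Hölder kernels on compact domains, its regret is $\tilde O(\sqrt{\gamma_TT})$ at all horizons simultaneously. The norm $B$ enters only through logarithms and the regularizer $B^{-2}$ of the information gain $\gamma_T$. A lower bound matches this up to logarithms, jointly in $B$ and $T$. For Matérn kernels of any smoothness $\nu$ on $[0,1]^d$, we determine the minimax regret up to constant factors, except in a polylogarithmic window of horizons above $B^{d/\nu}$. The main tool is a localization procedure that uses only the order of well-separated actions and measures only nearly tied ones.

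## 1 Introduction

People often find it easier to say which of two options is better than to score either one. Dueling bandits model optimization from such answers. The learner proposes two actions, and the first wins with a probability given by the sigmoid of their utility difference.

Pásztor, Kassraie and Krause (2024) studied this problem for utilities in a reproducing kernel Hilbert space (RKHS). Their main theorem gives the MaxMinLCB algorithm an anytime regret bound of order $\kappa^2\gamma_T\sqrt T$. Here $\kappa$ is the largest inverse slope of the sigmoid over the possible utility differences. For utilities in $[-10,10]$, it exceeds $10^8$. Later work improved the power of $\gamma_T$ or moved $\kappa$ out of the leading term, but those guarantees still become informative only at horizons exponential in the range of the utility.

The obstacle is that a duel between very different actions almost always ends the same way, so measuring their difference takes exponentially many duels. We show that such differences never have to be measured. Our algorithm tries to sort randomly drawn actions. When two of them are hard to order, their difference is cheap to estimate without bias. When many are easy to order, the order alone rules out a constant fraction of the remaining candidates. After $\tilde O(\gamma_T)$ duels, every surviving action is within one unit of the optimum, and saturation plays no further role.

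**Contributions.**

- We find a set that contains the maximizer and only near-optimal actions, using a number of duels nearly linear in the information gain (Theorem 4).
- We obtain an anytime $\tilde O(\sqrt{\gamma_TT})$ regret bound with no $\kappa$ in any term and no condition on $T$ (Theorem 5). It is optimal up to logarithms, jointly in $B$ and $T$ (Theorem 6).
- For Matérn kernels we remove the logarithms from the leading term. The minimax regret is $\Theta\big(B^{d/(2\nu+d)}T^{(\nu+d)/(2\nu+d)}\big)$ once $T\ge B^{d/\nu}\log^8(2BT)$ (Theorem 7).

## 2 Related Work

With finitely many unrelated arms, tournament methods avoid $\kappa$ but pay for every arm (Yue et al., 2012). Utility models share information across arms, usually through logistic regression, and this step introduces $\kappa$ (Faury et al., 2020; Saha, 2021).

For kernelized utilities, the first guarantees under the logistic likelihood are due to Pásztor et al. (2024) and Xu et al. (2024). Kayal et al. (2025) reach $\tilde O(\sqrt{\gamma_TT})$ for known horizons beyond a threshold. Ben Yahmed et al. (2026) and Zhang et al. (2026) treat general function classes and confine $\kappa$ to an additive term. Section 5.2 compares these results with ours. In the different setting of policy learning from human feedback, Chen et al. (2025) obtain polynomial dependence on the reward scale.

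With scalar feedback, phased elimination attains $\tilde O(\sqrt{\gamma_TT})$ (Camilleri et al., 2021; Li and Scarlett, 2022), and our second stage follows that design. Our lower bounds adapt the constructions of Scarlett et al. (2017) and Ma and Scarlett (2026). The latter also obtain the exact Matérn rate for $\nu<2$, and leave a gap of $\sqrt{\log T}$ for $\nu\ge2$.

Two ideas come from outside the bandit literature. Kane et al. (2017) sort a random sample to infer many labels in active classification. Hopkins et al. (2020) extend this to noisy comparisons by distinguishing sortable samples from clusters of near ties. Our first stage builds on their approach. What we add is an inference rule controlled by the information gain, together with a single budget for all near ties. The second idea is inverse binomial sampling, a classical unbiased estimator of a log-probability (DeGroot, 1959; van Opheusden et al., 2020).

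## 3 Problem Setting

Let $k$ be a kernel on a set $\mathcal X$ with $k(x,x)\le1$. The unknown utility $f\in\mathcal H_k$ satisfies $\|f\|_k\le B$ and has a maximizer $x^\star$. The learner knows $k$ and $B$. At step $t$ it chooses $x_t,x_t'\in\mathcal X$ and observes $y_t\in\{0,1\}$. Given the past, $y_t=1$ with probability $s(f(x_t)-f(x_t'))$, where $s(u)=1/(1+e^{-u})$.

Write $\Delta(x)=f(x^\star)-f(x)$. The dueling regret and the utility regret are

$$R^{\rm D}(T)=\sum_{t=1}^T\frac{s(\Delta(x_t))+s(\Delta(x'_t))-1}{2},\qquad R^{\rm U}(T)=\sum_{t=1}^T\frac{\Delta(x_t)+\Delta(x_t')}2 .$$

Each term of $R^{\rm D}$ is at most $1/2$, and at most a quarter of the corresponding term of $R^{\rm U}$. The letters $c,C$ denote positive absolute constants that may change between lines, except where other dependence is stated.

**Information gain.** Let $\psi(x,x')=k(x,\cdot)-k(x',\cdot)$, the feature map of the dueling kernel of Pásztor et al. For a list of pairs $E=(e_1,\dots,e_n)$, define

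$$V_E=B^{-2}I+\sum_{i}\psi(e_i)\psi(e_i)^\top,\qquad \sigma_E(e)=\|\psi(e)\|_{V_E^{-1}},\qquad \gamma_n=\sup_{|E|=n}\tfrac12\log\det(B^2V_E).$$

This normalization is also used for scalar feedback with unit noise (Ma and Scarlett, 2026). If $\gamma_n(\rho)$ is the information gain with regularizer $\rho$, concavity gives $\gamma_n\le\max\{1,\rho B^2\}\gamma_n(\rho)$. Extending $E$ can only decrease $\sigma_E$. The determinant lemma gives

$$\sum_{i=1}^n\log\big(1+\sigma^2_{E_{<i}}(e_i)\big)=\log\det(B^2V_E)\le2\gamma_n. \tag{1}$$

**Size of the domain.** Let $N(\varepsilon)$ be the least number of parts in a partition of $\mathcal X$ such that $B\|\psi(x,x')\|_k\le\varepsilon$ within each part. An *$\varepsilon$-net* of $M\subseteq\mathcal X$ consists of one point of $M$ from every part that meets $M$. The representative $\bar x$ of $x\in M$ then satisfies $|f(x)-f(\bar x)|\le\varepsilon$. For $\delta\in(0,1)$, put

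$$H_T=1+\inf_{\varepsilon>0}\{\log N(\varepsilon)+T\varepsilon^2\},\qquad D_T=(1+\gamma_T)\Big(H_T+\log\frac{\log 3T}{\delta}\Big).$$

Both quantities are nondecreasing in $T$. Three cases are useful:

- On a finite domain, $H_T\le1+\log|\mathcal X|$.
- For a Hölder continuous kernel on a compact subset of $\mathbb R^d$, a grid gives $H_T=O(\log(2+BT))$, with a constant depending on the kernel and the domain. This includes linear, squared exponential and Matérn kernels.
- For every kernel, $H_T\le1+195\gamma_T$ whenever $\gamma_T\le T/2$ (Lemma 9).

## 4 Kernelized Confidence Intervals with Unsaturated Feedback

We begin with an easier problem. Call $M\subseteq\mathcal X$ *local* if $x^\star\in M$ and $\Delta\le1$ on $M$, and suppose that a local set is given.

A *race* on $(x,x')$ repeats their duel until each action has won at least once. If this takes $L+1$ duels, the race returns

$$Z=\pm\Big(1+\frac12+\dots+\frac1L\Big),$$

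with a plus sign if $x$ won the first duel. This is the difference of the inverse binomial estimators of $\log p$ and $\log(1-p)$, where $p$ is the probability that $x$ wins.

**Proposition 1 (Races).** *We have $\mathbb EZ=f(x)-f(x')$. If $|f(x)-f(x')|\le1$, then $Z-\mathbb EZ$ is $c_0$-sub-Gaussian for an absolute constant $c_0\ge1$, and the race takes at most $5$ duels in expectation. Any $n$ races on such pairs take at most $15n$ duels with probability at least $1-e^{-n}$.*

Races allow ridge regression with no linearization error. The usual fixed-design interval (e.g., Vakili et al., 2021) therefore applies.

**Proposition 2 (Confidence intervals).** *Fix a list $E$ of pairs whose utility differences lie in $[-1,1]$. Race each $e_i$ exactly $r$ times, let $\bar Z_i$ be the average result, and set $\hat f=V_E^{-1}\sum_i\bar Z_i\psi(e_i)$. For any fixed $e\in\mathcal X^2$, with probability at least $1-\delta$,*

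$$|\langle\hat f-f,\psi(e)\rangle|\le\beta_r(\delta)\,\sigma_E(e),\qquad \beta_r(\delta)=1+c_0\sqrt{2\log(2/\delta)/r}.$$

Only the raced pairs need to have small differences. The pair $e$ is arbitrary.

Call a list of pairs from $A\subseteq\mathcal X$ *greedy* if $\sigma^2_{E_{<i}}(e_i)\ge\frac12\sup_{e\in A^2}\sigma^2_{E_{<i}}(e)$ for every $i$. Such a list can be built without any feedback.

> **Algorithm 1: Eliminate$(M,\delta)$.** Set $M_0=M$. For $j=0,1,\dots$:
>
> 1. Let $n_j=2^j\lceil\log(4/\delta)\rceil$. Choose $\varepsilon_j$ with $\log N(\varepsilon_j)+n_j\varepsilon_j^2\le H_{n_j}$, and an $\varepsilon_j$-net $A_j$ of $M_j$.
> 2. Build a greedy list $E_j$ of $n_j$ pairs from $A_j$. Race each pair once, and compute $\hat f_j$ as in Proposition 2.
> 3. Let $\delta_j=\delta/(2(j+2)^2|A_j|^2)$ and $\omega_j=\varepsilon_j+\beta_1(\delta_j)\max_{e\in A_j^2}\sigma_{E_j}(e)$.
> 4. Set $M_{j+1}=\{x\in M_j:\hat f_j(\bar x)\ge\max_{A_j}\hat f_j-\omega_j\}$.

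**Corollary 3.** *If $M$ is local, then with probability at least $1-\delta$, Algorithm 1 satisfies $R^{\rm U}(T)\le C\sqrt{TD_T}$ for all $T\ge1$.*

The proofs are in Appendix A.

## 5 Main Results: Preference Feedback at Any Scale

We now return to the general problem, where utility differences can be as large as $2B$. We first construct a local set, then state the resulting regret bound, and finally examine its optimality.

### 5.1 Localizing the Maximizer

Fix $\tau=1/20$, and let $\operatorname{clip}$ denote projection onto $[-1,1]$. A *probe* of $(x,x')$ repeats their duel and returns $\operatorname{clip}(s^{-1}(\bar y))$, where $\bar y$ is the fraction of duels won by $x$. The $i$-th probe of a run uses $\lceil18\tau^{-2}\log(16i^2/\delta)\rceil$ duels. A result in $[-1/2,1/2]$ is a *tie*.

The algorithm keeps a list $P=(\pi_1,\pi_2,\dots)$ of *pivots*, sorted from best to worst, and a list $E$ of tied pairs. The utilities consistent with the sorted list form the convex set

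$$\mathcal G=\{g\in\mathcal H_k:\ \|g\|_k\le B,\ \ g(\pi_i)-g(\pi_{i+1})\ge\tfrac14\text{ for all }i\}.$$

An action $x$ is *covered* if $\sigma_E(x,\pi)\le\tau$ for some pivot $\pi$. It is *dominated* if $g(x)<g(\pi_1)-\tau$ for every $g\in\mathcal G$.

> **Algorithm 2: Localize$(\delta)$.** Let $A$ be a $\tau$-net of $\mathcal X$ and $N=N(\tau)$. Start with $U=A$ and with $P,E$ empty.
>
> 1. **Sort.** While $U\neq\emptyset$:
>    - Draw $z$ uniformly from $U$, and binary search for its position in $P$ using probes.
>    - If a probe against a pivot $\pi$ is a tie, stop the search and append $(z,\pi)$ to $E$. If no tie occurs, insert $z$ into $P$.
>    - Remove all covered or dominated actions from $U$.
> 2. **Race.** Compute $\hat f$ from $r=\lceil2c_0^2\log(8N/\delta)\rceil$ races on each pair of $E$. Assign each covered $z\in A$ to a pivot that covers it, by a rule that ignores the races. This splits the covered points into cells. The *leader* of a cell is a maximizer of $\hat f$ in that cell.
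> 3. **Align.** Start with any leader $a$, and scan the other leaders $b$, replacing $a$ by $b$ whenever a probe of $(b,a)$ exceeds $\tau$. Then probe $(b,a)$ for each leader $b$, with result $v_b$. For $z$ in the cell of $b$, let $\operatorname{score}(z)=\hat f(z)-\hat f(b)+v_b$.
> 4. Return $M=\{a\}\cup\{x\in\mathcal X:\bar x\text{ is covered and }\operatorname{score}(\bar x)\ge-6\tau\}$.

Call a list $E$ *independent* if $\sigma_{E_{<i}}(e_i)>\tau$ for all $i$, and let $m$ be the supremum of the lengths of such lists. This is a version of the eluder dimension (Russo and Van Roy, 2013). By (1),

$$n\log(1+\tau^2)\le2\gamma_n\qquad\text{for every integer }n\le m. \tag{2}$$

**Theorem 4 (Localization).** *Suppose that $m$ and $N$ are finite, and let $n_\delta=(m+1)\log(4N/\delta)$. With probability at least $1-\delta$, Algorithm 2 returns a local set after at most $Cn_\delta\log^2(2n_\delta/\delta)$ duels.*

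**Proof Sketch.** A drawn action is not covered, so $E$ stays independent and at most $m$ ties ever occur. All other draws are sorted. Along a sorted chain, the consecutive differences of any $g\in\mathcal G$ are positive, so their Euclidean norm is at most their sum. Extrapolating from the chain therefore incurs an error smaller than the total drop along it, however large that drop is. A subchain of at most $m+1$ sorted draws accounts for all the others in this way. A compression argument shows that it then also accounts for a constant fraction of $U$. Appendix C.1 gives the full proof.

### 5.2 Regret Guarantee

Sort-and-Race runs Localize$(\delta/2)$ and passes its output to Eliminate$(\cdot,\delta/2)$. It does not need the horizon. If $m$ or $N$ is infinite, the bounds below hold trivially and it may play arbitrarily.

**Theorem 5 (Main result).** *There is an absolute constant $C$ such that the following holds for every $\mathcal X,k,B,f$ as in Section 3. With probability at least $1-\delta$, Sort-and-Race satisfies, simultaneously for all $T\ge1$,*

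$$R^{\rm D}(T)\le C\sqrt{TD_T}+CD_T\log^2\frac{2D_T}{\delta}\qquad\text{and}\qquad R^{\rm D}(T)\le C\sqrt{TD_T}\,\log\frac{2T}\delta .$$

*The first bound also holds for $R^{\rm U}(T)$ if its second term is multiplied by $B$.*

The proof is in Appendix C.2. For finite domains and for Hölder kernels, the dueling regret is $\tilde O(\sqrt{(1+\gamma_T)T})$. With no regularity at all, Lemma 9 gives $\tilde O((1+\gamma_T)\sqrt T)$. Up to logarithms, this is the rate of Pásztor et al. with $\kappa^2$ removed.

**Comparison to Prior Work.** The table omits logarithms and assumes a finite domain or a Hölder kernel. Each paper uses its own regularizer in $\gamma_T$.

| Result | Regret | Bound | Role of $\kappa$ |
|---|---|---|---|
| Pásztor et al. (2024), Thm. 6 | dueling | $\kappa^2\gamma_T\sqrt T$ | factor |
| Kayal et al. (2025), Thm. 4.1 | dueling | $\sqrt{\gamma_TT}$, for known $T\ge T_0$ | enters $T_0$ |
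| Ben Yahmed et al. (2026), Thm. 5.1 and §6 | utility | $\gamma_T\sqrt T+\kappa\gamma_T^3$ | additive term |
| **Theorem 5** | dueling | $\sqrt{\gamma_TT}$, for all $T$ | none |
| **Theorem 5** | utility | $\sqrt{\gamma_TT}+B\gamma_T$, for all $T$ | none |

The algorithm of Kayal et al. has to leave the saturated regime within a first batch of $\lceil\sqrt T\rceil$ duels, using confidence widths that grow with $\kappa$. This is why it needs the threshold $T_0$.

The improvement is already visible for linear utilities in $\mathbb R^d$. There Ben Yahmed et al. obtain utility regret $\tilde O(d\sqrt T+\kappa d^3)$, and Zhang et al. (2026) obtain $\tilde O(d\sqrt{BT}+\kappa^2B^2d^2)$. Theorem 5 gives utility regret $\tilde O(d\sqrt T+Bd^2)$. Its dueling regret is $\tilde O(d\sqrt T)$, with only logarithmic dependence on $B$. Those two papers also cover general function classes, and Zhang et al. allow contexts. Our result does neither.

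### 5.3 Optimality

Let $R^*(B,T)$ be the infimum over algorithms of $\sup_{\|f\|_k\le B}\mathbb E R^{\rm D}(T)$. The next result adapts the scalar-feedback argument of Ma and Scarlett (2026) to comparisons.

**Theorem 6 (Lower bound).** *If $\mathcal X$ is a compact metric space and $k$ is continuous, then for all $B>0$ and $T\ge1$,*

$$R^*(B,T)\ge c\min\left\{T,\ \sqrt{\frac{T\gamma_T}{1+\log(1+4B^2T)}}\right\}.$$

For a Hölder kernel on a compact Euclidean domain with $\gamma_T\ge1$, the minimax regret is therefore $\min\{T,\sqrt{\gamma_TT}\}$ up to logarithms of $B$ and $T$. For Matérn kernels, a different second stage gives a sharper answer.

**Theorem 7 (Matérn kernels).** *Let $k$ be a Matérn kernel of any smoothness $\nu>0$ on $[0,1]^d$, and put $\Phi(B,T)=B^{d/(2\nu+d)}T^{(\nu+d)/(2\nu+d)}$. There are $c,C>0$, depending only on $k$ and $d$, such that for all $B,T\ge1$,*

$$c\min\{T,\Phi(B,T)\}\le R^*(B,T)\le C\,\Phi(B,T)+CB^{d/\nu}\log^4(2BT).$$

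*In particular, $R^*=\Theta(T)$ if $T\le B^{d/\nu}$, and $R^*=\Theta(\Phi(B,T))$ if $T\ge B^{d/\nu}\log^8(2BT)$.*

Both theorems are proved in Appendix D. The second stage used there (Lemma 12) needs only bounded gaps and unbiased sub-Gaussian observations. For fixed $B$, it therefore also gives expected regret $O(T^{(\nu+d)/(2\nu+d)})$ with scalar feedback. This closes the gap that Ma and Scarlett leave for $\nu\ge2$.

## 6 Conclusion

On a fixed action set, saturation of the Bradley–Terry model costs at most logarithmic factors in minimax dueling regret. Large utility differences need only be ordered, and small ones can be estimated without bias. The results are statistical: the constants are large and unoptimized, the nets can be exponentially large in the dimension, and we report no experiments. It remains open whether similar guarantees hold with changing contexts, or for a one-step rule such as MaxMinLCB.

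## A Proofs for Unsaturated Feedback

**Proof of Proposition 1.** Let $h=f(x)-f(x')$, $p=s(h)$ and $q=1-p$. The term $1/i$ appears in $Z$ with a plus sign if $x$ wins the first $i$ duels, and with a minus sign if it loses them all. Hence

$$\mathbb EZ=\sum_{i\ge1}\frac{p^i-q^i}{i}=\log\frac pq=h.$$

If $|h|\le1$, then $p,q\le3/4$ and $\mathbb P(L\ge i)=p^i+q^i\le(3/4)^{i-1}$. Comparison with a geometric variable gives $\mathbb EL\le4$ and $\mathbb Ee^{L/5}\le4$.

By Cauchy–Schwarz, $Z^2\le L\sum_ii^{-2}\le2L$, so $\mathbb Ee^{Z^2/10}\le4$. This implies $\mathbb Ee^{\lambda(Z-h)}\le e^{c_0^2\lambda^2/2}$ for all real $\lambda$ and an absolute $c_0$ (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8).

Finally, $\mathbb Ee^{(L+1)/5}\le e^2$. By Markov's inequality, $n$ races exceed $15n$ duels with probability at most $e^{2n-3n}$. ∎

**Proof of Proposition 2.** Write $V=V_E$ and $\xi_i=\bar Z_i-\langle f,\psi(e_i)\rangle$. Then

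$$\langle\hat f-f,\psi(e)\rangle=\sum_i\alpha_i\xi_i-B^{-2}\langle f,V^{-1}\psi(e)\rangle,\qquad\alpha_i=\langle\psi(e_i),V^{-1}\psi(e)\rangle.$$

Since $V^{-1}\preceq B^2I$, the last term has absolute value at most $B^{-2}\|f\|_{V^{-1}}\sigma_E(e)\le\sigma_E(e)$. Since $\sum_i\psi(e_i)\psi(e_i)^\top\preceq V$, we have $\sum_i\alpha_i^2\le\sigma_E^2(e)$. The $\xi_i$ are independent, centered and $c_0/\sqrt r$-sub-Gaussian, so the Chernoff bound completes the proof. ∎

**Proof of Corollary 3.** Every raced pair lies in $M^2$, so Propositions 1 and 2 apply conditionally on the start of each phase. Consider the event that, in every phase $j$, the interval at level $\delta_j$ holds for all pairs in $A_j^2$ and the phase lasts at most $15n_j$ duels. Its complement has probability at most

$$\sum_{j\ge0}\frac{\delta}{2(j+2)^2}+\sum_{j\ge0}e^{-n_j}\le\frac\delta2+\frac\delta3.$$

We work on this event.

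Suppose that $x^\star\in M_j$, and let $z$ be its representative. Every $a\in A_j$ satisfies

$$\hat f_j(a)-\hat f_j(z)\le f(a)-f(z)+\omega_j-\varepsilon_j\le\omega_j.$$

Thus $x^\star\in M_{j+1}$, and by induction $x^\star$ is never removed. For $x\in M_{j+1}$,

$$\Delta(x)\le2\varepsilon_j+f(z)-f(\bar x)\le2\varepsilon_j+(\omega_j-\varepsilon_j)+\omega_j\le3\omega_j.$$

Suppose that phase $j+1$ starts by time $T$. Then $2^j\le n_j\le T$, $\log|A_j|\le H_T$ and $\varepsilon_j^2\le H_T/n_j$. If $\gamma_{n_j}\le n_j/2$, Lemma 8 gives $\omega_j\le C\sqrt{D_T/n_j}$. Otherwise $\Delta\le1\le\sqrt{2D_T/n_j}$ on all of $M$.

In either case, phase $j+1$ contributes at most $C\sqrt{n_jD_T}$. These terms grow geometrically and sum to at most $C\sqrt{TD_T}$. Phase $0$ contributes at most $\min\{T,15n_0\}\le C\sqrt{TD_T}$. ∎

## B Helper Lemmas for Sections 3 and 4

**Lemma 8 (Greedy lists).** *If $E$ is a greedy list of $n$ pairs from $A$ and $\gamma_n\le n/2$, then $\sup_{e\in A^2}\sigma_E^2(e)\le8\gamma_n/n$.*

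**Proof.** Call the supremum $v$. Each summand in (1) is at least $\log(1+v/2)$. Hence $v/2\le e^{2\gamma_n/n}-1\le4\gamma_n/n$. ∎

**Lemma 9 (Entropy and information gain).** *If $\gamma_T\le T/2$, then $H_T\le1+195\gamma_T$.*

**Proof.** The case $\gamma_T=0$ is trivial. Otherwise, take a greedy list $E$ of $T$ pairs from $\mathcal X$, and put $W=B^2V_E$ and $\eta^2=8\gamma_T/T$. Fix $x_0\in\mathcal X$. By Lemma 8, the vectors $v(x)=B\psi(x,x_0)$ satisfy $\|v(x)\|_{W^{-1}}\le\eta$.

Let $w_1,\dots,w_q$ be the eigenvalues of $W$ that exceed $2$, and let $\Pi$ project onto their eigenspaces. Then $2^q\le\prod_iw_i\le e^{2\gamma_T}$ and $\|(I-\Pi)v(x)\|\le\sqrt2\eta$.

The vectors $\Pi v(x)$ lie in an ellipsoid with semi-axes $\eta\sqrt{w_i}\ge\eta$. Take a maximal $2\eta$-separated subset of this ellipsoid. The open balls of radius $\eta$ around its points are disjoint and lie in the doubled ellipsoid. Comparing volumes, the subset has at most $\prod_i2\sqrt{w_i}\le e^{3\gamma_T}$ points.

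Partition $\mathcal X$ according to the point of this subset nearest to $\Pi v(x)$. Within a part, $\|v(x)-v(x')\|^2\le16\eta^2+8\eta^2$. Thus $H_T\le1+3\gamma_T+24T\eta^2=1+195\gamma_T$. ∎

## C Proofs for Preference Feedback at Any Scale

### C.1 Proof of the Localization Guarantee

Call a probe of $(x,x')$ *accurate* if its result is within $\tau$ of $\operatorname{clip}(f(x)-f(x'))$. The map $\operatorname{clip}\circ s^{-1}$ is Lipschitz on $[0,1]$ with constant $1/\dot s(1)<6$. By Hoeffding's inequality, the $i$-th probe is inaccurate with conditional probability at most $\delta/(8i^2)$. So all probes are accurate with probability at least $1-\delta/4$.

The sorting loop has three invariants.

**(a)** The list $E$ is independent, so at most $m$ ties occur. Indeed, a drawn action $z$ is not covered, so $\sigma_E(z,\pi)>\tau$ for every pivot $\pi$.

**(b)** While the probes are accurate, every pair in $E$ has a utility difference of absolute value at most $1/2+\tau<1$.

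**(c)** While the probes are accurate, $f\in\mathcal G$. Indeed, binary search probes an inserted action against each of its new neighbors. An accurate probe that is not a tie has the correct sign and certifies a gap larger than $1/2-\tau>1/4$.

The next lemma shows what can be inferred from order alone. For actions $c_1,\dots,c_j$, write

$$F_j=\big((c_1,c_2),\dots,(c_{j-1},c_j)\big),$$

so that $F_1$ is empty.

**Lemma 10 (Inference from a chain).** *Let $c_1,\dots,c_j$ be a subsequence of $P$. If $\sigma_{F_j}(c_j,x)\le\tau$, then $x$ is covered or dominated.*

**Proof.** If $j=1$, then $\sigma_E(x,c_1)\le\sigma_\emptyset(x,c_1)\le\tau$, so $x$ is covered.

Let $j\ge2$ and $g\in\mathcal G$. The differences $g_i=g(c_i)-g(c_{i+1})$ are all at least $1/4$. Their sum $\Lambda=g(c_1)-g(c_j)$ therefore satisfies $\Lambda\ge1/4$ and $\sum_ig_i^2\le\Lambda^2$. It follows that

$$\|g\|^2_{V_{F_j}}=B^{-2}\|g\|_k^2+\sum_{i<j}g_i^2\le(1+\Lambda)^2.$$

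By Cauchy–Schwarz, $g(x)-g(c_j)\le\tau(1+\Lambda)$. Since $g(c_1)\le g(\pi_1)$,

$$g(x)-g(\pi_1)\le\tau(1+\Lambda)-\Lambda\le\tau-\frac{1-\tau}4<-\tau.$$

Thus $x$ is dominated. ∎

Divide the iterations of the sorting loop into consecutive windows of length $w=4m+2$. Call a window *slow* if all its iterations are executed, all probes up to its end are accurate, and more than $99\%$ of the set $U$ at its start remains at its end. The following proof is a sample compression argument in the style of Littlestone and Warmuth (1986).

**Lemma 11 (Progress).** *Given the history before a window, the probability that it is slow is at most $3^{-w}$.*

**Proof.** Let $U_0$ be the set $U$ at the start of the window, and let $u=|U_0|\ge1$. For a set $Q=\{c_1,\dots,c_q\}\subseteq U_0$ with $f(c_1)>\dots>f(c_q)$, define

$$\mathcal I(Q)=\{x\in U_0:\ \sigma_{F_j}(c_j,x)\le\tau\text{ for some }j\le q\}.$$

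With $f$ and $U_0$ fixed, this is a deterministic function of $Q$.

*Step 1: compress a slow window.* Let $z_1,\dots,z_w$ be the draws of a slow window. By (a), at most $m$ of them end in a tie. The others become pivots, and by (c) their order in $P$ is their strict order under $f$.

Scan these new pivots from best to worst to build a *core* $Q$. The first one starts the core. When the core is $c_1,\dots,c_j$, append the next scanned point $z$ exactly when $\sigma_{F_j}(c_j,z)>\tau$. The consecutive pairs of the core form an independent list, so $|Q|\le m+1$. Every skipped point lies in $\mathcal I(Q)$, and at least $w-m-(m+1)=w/2$ points are skipped.

By Lemma 10, all of $\mathcal I(Q)$ has left $U$ by the end of the window. As the window is slow, $|\mathcal I(Q)|\le u/100$.

*Step 2: count the possible sequences.* Let $\mathcal S\subseteq U_0^w$ consist of the sequences whose positions can be labeled *tie*, *core* or *skipped* so that:

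- at least $w/2$ positions are skipped;
- the core entries have distinct utilities and form a set $Q$ with $|\mathcal I(Q)|\le u/100$;
- all skipped entries lie in $\mathcal I(Q)$.

The set $\mathcal S$ is fixed before the window starts. By Step 1, it contains the draws of every slow window.

Fix a labeling with $t\ge w/2$ skipped positions. The other entries can be chosen in at most $u^{w-t}$ ways, and they determine $Q$. The skipped entries can then be chosen in at most $(u/100)^t$ ways. Summing over labelings,

$$|\mathcal S|\le3^wu^w100^{-w/2}=(0.3u)^w.$$

*Step 3: bound the probability.* In a slow window, every draw is made from a set of more than $0.99u$ points. By the chain rule, the probability that the window is slow and produces a given sequence is at most $(0.99u)^{-w}$. A union bound over $\mathcal S$ gives $(0.3/0.99)^w\le3^{-w}$. ∎

**Proof of Theorem 4.**

*Step 1: length of the loop.* Let $J=\lceil200\log(4N/\delta)\rceil$. Suppose that all probes are accurate and $U$ is nonempty after $J$ windows. Each window that is not slow multiplies $|U|$ by at most $0.99$, so there are at most $100\log N\le J/2$ such windows. Hence at least $J/2$ windows are slow.

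By Lemma 11 and a union bound over subsets of the windows, this has probability at most

$$2^J3^{-wJ/2}\le(2/3)^J\le\delta/4.$$

Outside this event, accurate probes imply that the loop ends within $wJ\le Cn_\delta$ iterations.

*Step 2: the races.* Condition on a history of the loop in which the probes were accurate. By (b), Proposition 2 applies to $E$. Apply it to each covered point of $A$ and its assigned pivot, at level $\delta/(4N)$. Our choice of $r$ gives $\beta_r(\delta/(4N))\le2$. So with probability at least $1-\delta/4$, all these differences are estimated within $2\tau$. In that case

$$|\hat f(z)-\hat f(z')-f(z)+f(z')|\le4\tau\quad\text{whenever }z,z'\text{ share a cell}. \tag{3}$$

By Proposition 1, the races take at most $15mr\le Cn_\delta$ duels, except with probability at most $e^{-r}\le\delta/4$.

We have now excluded four events, each of probability at most $\delta/4$. Outside them, the algorithm makes at most $Cn_\delta\log(2n_\delta)$ probes, each of at most $C\log(2n_\delta/\delta)$ duels. This proves the bound on the number of duels.

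*Step 3: the output contains $x^\star$.* During the scan, $f(a)$ only increases. A leader $b$ that is passed over satisfies $f(b)\le f(a)+2\tau$. So the final $a$ satisfies this inequality for every leader $b$. Moreover, (3) and accuracy give

$$|\operatorname{score}(z)-(f(z)-f(a))|\le5\tau\quad\text{if the leader }b\text{ of }z\text{ has }|f(b)-f(a)|\le1. \tag{4}$$

Let $z^\star\in A$ represent $x^\star$, so that $\Delta(z^\star)\le\tau$. By (c), $z^\star$ is never dominated. It therefore left $U$ because it was covered, and it stays covered since $P$ and $E$ only grow.

By (3), its leader has gap at most $5\tau$, and hence $\Delta(a)\le7\tau$. Now (4) applies and gives $\operatorname{score}(z^\star)\ge-6\tau$. Thus $x^\star\in M$.

*Step 4: the output has small gaps.* Let $x\in M\setminus\{a\}$, and let $b$ be the leader of $\bar x$. Since $\hat f(\bar x)\le\hat f(b)$, we have $v_b\ge\operatorname{score}(\bar x)\ge-6\tau$. Therefore $-7\tau\le f(b)-f(a)\le2\tau$, and (4) gives $f(\bar x)\ge f(a)-11\tau$. Consequently

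$$\Delta(x)\le\tau+11\tau+7\tau<1.\qquad∎$$

### C.2 Proof of the Regret Bound

**Proof of Theorem 5.** With probability at least $1-\delta$, the conclusions of Theorem 4 and Corollary 3 both hold at level $\delta/2$. Halving $\delta$ changes $D_T$ by at most a factor of two. Fix $T$, and let $T_1\le T$ be the number of the first $T$ steps that precede Algorithm 1. We claim that

$$T_1\le CD_T\log^2(2D_T/\delta). \tag{5}$$

If $m\ge T$, then (2) gives $\gamma_T\ge cT$. In this case, and also if $H_T>\tau^2T$, we have $D_T\ge cT$, and (5) follows from $T_1\le T$. These two cases include $m=\infty$ and $N(\tau)=\infty$.

In the remaining case, (2) gives $m\le C\gamma_m\le C\gamma_T$. Choose $\varepsilon$ with $\log N(\varepsilon)+T\varepsilon^2\le H_T\le\tau^2T$. Then $\varepsilon\le\tau$, so $\log N(\tau)\le H_T$. Hence $n_{\delta/2}\le CD_T$, and Theorem 4 gives (5).

Each of these $T_1$ steps costs at most $1/2$ in dueling regret and at most $2B$ in utility regret. By Corollary 3, the other steps cost at most $C\sqrt{TD_T}$ in either regret. This proves the first bound and its utility version.

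The second bound is trivial if $D_T>T$. Otherwise it follows from $T_1\le\sqrt{TT_1}\le C\sqrt{TD_T}\log(2T/\delta)$. ∎

## D Proofs of Optimality

Both lower bounds use the elementary facts

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(s(h))\big)=\log\cosh\frac h2\le\frac{h^2}8,\qquad s(u)-\frac12\ge\frac u5\quad(0\le u\le1). \tag{6}$$

### D.1 General Kernels

**Proof of Theorem 6.** Let $\rho=1/(B^2T)$. For a probability measure $\mu$ on $\mathcal X^2$, put $S_\mu=\int\psi\psi^\top d\mu$. The integrand is continuous in trace norm on a compact space. So $\log\det(I+S_\mu/\rho)$ is weakly continuous in $\mu$ and has a maximizer, which we fix.

Put $W=\rho I+S_\mu$ and $q=\operatorname{tr}(W^{-1}S_\mu)$. Differentiating toward a point mass gives $\|\psi(e)\|^2_{W^{-1}}\le q$ for every pair $e$. The $\mu$-average of the left side is $q$, so equality holds $\mu$-almost everywhere.

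The eigenvalues $a_i$ of $S_\mu/\rho$ are at most $4B^2T$. Compare $\mu$ with the empirical measures of lists of length $T$, and use $\log(1+a)\le\frac a{1+a}(1+\log(1+a))$. This gives

$$2\gamma_T\le\sum_i\log(1+a_i)\le q\,\big(1+\log(1+4B^2T)\big). \tag{7}$$

We may assume $q>0$. Let $\epsilon=\frac12\min\{1,\sqrt{q/T}\}$. Draw $e\sim\mu$ and an independent uniform sign, and set

$$f=\pm\frac\epsilon qW^{-1}\psi(e).$$

Then $\|f\|_k^2\le\epsilon^2/(q\rho)\le B^2$. By Cauchy–Schwarz, with equality at $e$, we have $\max f-\min f=\epsilon$ almost surely. Since $S_\mu\preceq W$, every fixed pair $e'$ satisfies $\mathbb E\langle f,\psi(e')\rangle^2\le\epsilon^2/q\le1/(4T)$.

Fix an algorithm. Let $\mathbb P$ be the joint law of $f$ and the history. Let $\mathbb Q$ be their law when the feedback is replaced by fair coins, so that the history is independent of $f$. The chain rule and (6) give $\mathrm{KL}(\mathbb Q\|\mathbb P)\le1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$.

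The variable $R^{\rm U}(T)/(T\epsilon)$ lies in $[0,1]$. Its mean under $\mathbb Q$ is $1/2$, because the gaps of any action under $f$ and $-f$ sum to $\epsilon$. Its mean under $\mathbb P$ is thus at least $3/8$. By (6), $\mathbb E_{\mathbb P}R^{\rm D}(T)\ge3T\epsilon/40$, and (7) completes the proof. ∎

### D.2 Matérn Kernels

From here on, constants may depend on $k$ and $d$. We use the standard description of the Matérn RKHS (Wendland, 2005, Chapter 10). It consists of the restrictions to $[0,1]^d$ of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, and its norm is equivalent to the least Sobolev norm of an extension. The constants $p_0$ and $C_1$ come from the interpolation rule of Lemma 13 below.

The next lemma combines local polynomial models, as in Liu et al. (2021), with a horizon-dependent bonus in the spirit of MOSS (Audibert and Bubeck, 2009).

**Lemma 12 (One epoch).** *Let $M$ be local, $a\in M$ and $n\ge1$. There is a procedure that makes $n$ races $(z_1,a),\dots,(z_n,a)$, with all $z_t\in M$, such that $\mathbb E\sum_t\Delta(z_t)\le C\,\Phi(B,n)$.*

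**Proof.** Let $\epsilon=\Phi(B,n)/n$. If $\epsilon>1$, any choice of points works, so assume $\epsilon\le1$. Partition $[0,1]^d$ into $K=\ell^{-d}$ cubes of side $\ell$, where $\ell^{-1}=\lceil(B^2n)^{1/(2\nu+d)}\rceil$. Then

$$B\ell^\nu\le\epsilon,\qquad K\le2^dn\epsilon^2.$$

Put $g=f-f(a)$, $u_j=2^j\epsilon^2$ and $\omega_j=C_1\epsilon+\epsilon u_j^{-3/4}$.

*Step 1: the procedure.* Each cube $i$ that meets $M$ starts at stage $0$. Its set $S_{i,0}$ is its intersection with $M$, and its index is $+\infty$. Repeatedly choose a cube with the largest index and execute its current stage $j$:

- Race each interpolation node of $S_{i,j}$ against $a$ exactly $2^j$ times. Interpolate the averages to obtain $\hat g_{i,j}$ on $S_{i,j}$, and let $G_{i,j}=\sup_{S_{i,j}}\hat g_{i,j}$.
- Set $S_{i,j+1}=\{x\in S_{i,j}:\hat g_{i,j}(x)\ge G_{i,j}-2\omega_j\}$, and change the index to $G_{i,j}+\omega_j$.

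Stop after $n$ races, possibly in the middle of a stage.

*Step 2: estimation errors.* The evolution of a cube depends only on its own races. We may therefore generate all stages of all cubes in advance, including those never executed.

Let $\xi_{i,j}$ be twice the sum of the absolute errors of the node averages. Lemma 13 gives

$$\sup_{S_{i,j}}|\hat g_{i,j}-g|\le C_1\epsilon+\xi_{i,j}.$$

Proposition 1 gives $\mathbb E\xi_{i,j}^4\le C4^{-j}=C\epsilon^4u_j^{-2}$. Since $(\xi-t)_+\le\min\{\xi,\xi^4/t^3\}$ for $\xi\ge0$ and $t>0$,

$$\mathbb E(\xi_{i,j}-t)_+\le C\min\{\epsilon u_j^{-1/2},\ \epsilon^4u_j^{-2}t^{-3}\}. \tag{8}$$

*Step 3: the optimal cube keeps a high index.* Let cube $i^\star$ contain $x^\star$. Put $Y_j=(\xi_{i^\star,j}-\epsilon u_j^{-3/4})_+$ and $Y=2\sum_jY_j$. At stage $j$, the estimation error in this cube is at most $\omega_j+Y_j$.

Near-maximizers of $\hat g_{i^\star,j}$ are retained. So if a point $x$ is discarded at stage $j$, then

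$$\sup_{S_{i^\star,j+1}}g\ \ge\ G_{i^\star,j}-\omega_j-Y_j\ \ge\ \hat g_{i^\star,j}(x)+\omega_j-Y_j\ \ge\ g(x)-2Y_j.$$

Thus stage $j$ lowers the supremum of $g$ over the retained set by at most $2Y_j$. The new index is at least $\sup_{S_{i^\star,j}}g-Y_j$. Hence the index of $i^\star$ is always at least $g(x^\star)-Y$. Since $(u_j)$ is geometric, (8) gives

$$\mathbb EY\le C\epsilon\sum_j\min\{u_j^{-1/2},u_j^{1/4}\}\le C\epsilon.$$

*Step 4: summing the gaps.* If stage $j+1$ of cube $i$ starts, then $G_{i,j}+\omega_j\ge g(x^\star)-Y$. Every $x\in S_{i,j+1}$ then satisfies

$$\Delta(x)\le Y+3\omega_j+C_1\epsilon+\xi_{i,j}\le(Y+C\epsilon)+3\epsilon u_j^{-3/4}+(\xi_{i,j}-\epsilon)_+ .$$

That stage has at most $2p_0u_j/\epsilon^2$ races. We sum the three terms separately.

The first term contributes at most $Cn\epsilon$ in expectation, as there are $n$ races in total.

If cube $i$ receives $n_i$ races, its stage $j+1$ starts only if $2^j\le n_i$. So the second term contributes at most

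$$\frac C\epsilon\sum_i\sum_{j:\,2^j\le n_i}u_j^{1/4}\le\frac C\epsilon\sum_i(n_i\epsilon^2)^{1/4}\le\frac C\epsilon\sum_i(1+n_i\epsilon^2)\le C\Big(\frac K\epsilon+n\epsilon\Big).$$

For the third term, sum (8) over all cubes and stages, whether executed or not. Its expected contribution is at most

$$\frac{CK}\epsilon\sum_j\min\{u_j^{1/2},u_j^{-1}\}\le \frac{CK}\epsilon.$$

Finally, the stages numbered $0$ contribute at most $p_0K$. Since $K\le K/\epsilon\le2^dn\epsilon$, the total is at most $Cn\epsilon$. ∎

**Proof of Theorem 7.**

*Step 1: cost of localization.* Apply Lemma 13 on each cube of a grid with $K$ cubes. By duality, every $k(x,\cdot)$ is within $C_1K^{-\nu/d}$ of the span of the features of at most $p_0K$ nodes.

Project the features of any $n$ pairs onto this span and onto its orthogonal complement. Their Gram matrix splits as $G_1+G_2$, with both parts positive semidefinite. The matrix $G_1$ has rank at most $p_0K$ and trace at most $4n$, while $\operatorname{tr}G_2\le CnK^{-2\nu/d}$. Concavity of the log-determinant gives

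$$\log\det(I+B^2G_1+B^2G_2)\le\log\det(I+B^2G_1)+B^2\operatorname{tr}G_2,$$

and therefore

$$2\gamma_n\le p_0K\log(1+4B^2n)+CnB^2K^{-2\nu/d}.$$

Choose $K\le CB^{d/\nu}$ so that the last term is at most $\frac n2\log(1+\tau^2)$. By (2), every $n\le m$ satisfies $n\le CB^{d/\nu}\log(1+4B^2n)$. Hence $m\le CB^{d/\nu}\log(2B)$.

Hölder continuity of $k$ gives $\log N(\tau)\le C\log(2B)$. By Theorem 4 with $\delta=1/(2T)$, localization succeeds within $CB^{d/\nu}\log^4(2BT)$ duels. Its failure event contributes at most $1$ to the expected regret.

*Step 2: regret after localization.* Both actions of a duel incur regret, so the reference action must improve over time. We use the Doubler idea of Ailon et al. (2014). Run Lemma 12 in epochs of $n=1,2,4,\dots$ races. The first reference is any point of $M$. Each later reference is drawn uniformly from the points $z_t$ of the preceding epoch.

For $n\ge2$, the reference has expected gap at most $C\Phi(B,n/2)/(n/2)$. Each race takes at most $5$ duels in conditional expectation. So the epoch of $n$ races has expected regret at most $C\Phi(B,n)$. The epochs with $n\le T$ contain at least $T$ duels, and their bounds sum to at most $C\Phi(B,T)$. This proves the upper bound.

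*Step 3: the lower bound.* We use the bump construction of Scarlett et al. (2017). Partition the domain into $K=\ell^{-d}\ge8$ cubes with centers $o_i$, where $\ell^{-1}=\lceil8(B^2T)^{1/(2\nu+d)}\rceil$. Fix a smooth $\varphi$ supported in $(-\frac12,\frac12)^d$ with $0\le\varphi\le\varphi(0)=1$. Let

$$f_i(x)=\epsilon\,\varphi\big((x-o_i)/\ell\big),\qquad\epsilon=c\min\{1,\Phi(B,T)/T\}.$$

Scaling the Sobolev norm gives $\|f_i\|_k\le C\epsilon\ell^{-\nu}$, which is at most $B$ for a small enough $c\le1$. Also $T\epsilon^2\le(B^2T)^{d/(2\nu+d)}\le K/8$.

Let $T_i$ count the steps at which at least one action lies in cube $i$. Under the zero utility, some $i$ has $\mathbb E_0T_i\le2T/K\le T/4$. By (6), the divergence from the law of the history under $0$ to its law under $f_i$ is at most $(2T/K)\epsilon^2/8\le1/32$. Pinsker's inequality gives $\mathbb E_{f_i}T_i\le T/4+T/8$. Each step not counted by $T_i$ costs at least $\epsilon/5$, so $\mathbb E_{f_i}R^{\rm D}(T)\ge T\epsilon/8$.

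For the last sentence of the theorem, write $T_B=B^{d/\nu}$. Then $\Phi(B,T)=T_B(T/T_B)^{(\nu+d)/(2\nu+d)}$, and the exponent lies in $(1/2,1)$. So $\Phi\ge T$ when $T\le T_B$, where the trivial bound $R^*\le T/2$ matches. When $T\ge T_B\log^8(2BT)$, we have $T_B\log^4(2BT)\le\Phi\le CT$. ∎

### D.3 Helper Lemma for Appendix D.2

**Lemma 13 (Local interpolation).** *Let $p=\lfloor\nu\rfloor$ and $p_0=\binom{p+d}d$. There is a constant $C_1$ with the following property. For every nonempty $S\subseteq[0,1]^d$ contained in a cube of side $\ell\le1$, there are at most $p_0$ nodes $a_i\in S$ and weights $\lambda_i:S\to[-2,2]$ with $\sum_i\lambda_i=1$, such that*

$$\Big|g(x)-\sum_i\lambda_i(x)g(a_i)\Big|\le C_1\ell^\nu\|g\|_k\qquad\text{for all }g\in\mathcal H_k,\ x\in S.$$

**Proof.** We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Let $v=(v_1,\dots,v_q)$, with $q\le p_0$, be a basis of the polynomials of degree at most $p$ restricted to $S$. Choose nodes for which $|\det(v(a_1),\dots,v(a_q))|$ is at least half of its supremum, which is finite and positive. Cramer's rule gives $v(x)=\sum_i\lambda_i(x)v(a_i)$ with $|\lambda_i|\le2$.

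This rule reproduces all polynomials of degree at most $p$, including constants. Its error on $g$ is thus at most $1+2p_0$ times the uniform distance on $S$ from $g$ to these polynomials.

To bound that distance, extend $g$ to $\mathbb R^d$ with Sobolev norm at most $C\|g\|_k$, and let $\tilde g$ be its Fourier transform. Since $p+1>\nu$, Cauchy–Schwarz gives

$$\int_{|\zeta|>1/\ell}|\tilde g(\zeta)|\,d\zeta\le C\ell^\nu\|g\|_k,\qquad\int_{|\zeta|\le1/\ell}|\zeta|^{p+1}|\tilde g(\zeta)|\,d\zeta\le C\ell^{\nu-p-1}\|g\|_k .$$

The first inequality bounds the high-frequency part of $g$ uniformly. The second bounds all derivatives of order $p+1$ of the low-frequency part. On the cube, the low-frequency part is therefore within $C\ell^\nu\|g\|_k$ of its Taylor polynomial of degree $p$. ∎
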